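\documentclass[leqno,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\Par}{\mathcal P}
\newcommand{\Alg}{\mathcal A}
\newcommand{\Hull}{\mathcal K}

\title{Sharp Lower Bounds for Iterated Coagulations of Two-Parameter
Poisson-Dirichlet Processes\footnote{\emph{Keywords and phrases.}
Coagulation-fragmentation, computational complexity, exchangeable random
partitions, Poisson-Kingman models, rank, two-parameter Poisson-Dirichlet.}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
Pitman~(1999) showed that $PD(\alpha,\theta)$ coagulated by
$PD(\beta,\theta/\alpha)$ is again a two-parameter law. Ho, James and
Lau~(2006) obtained explicit formulas for all Poisson-Kingman coagulators
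tempered by the same power $\theta/\alpha$. We determine the cost of giving up
this matching condition in a chain of independent coagulations
$PD(\alpha_1,\theta_1),\ldots,PD(\alpha_d,\theta_d)$ with $0\le\alpha_t<1$. Put
$\delta_t=\theta_t/\alpha_t-\theta_{t+1}$ for $t<d$, and let $r$ count the
$\delta_t$ outside $\{0,1,2,\ldots\}$. For every fixed chain, an exact formula
for the partition probabilities on samples of size up to $n$ needs at least
$cn^r$ product-form terms. This order is attained if no $\delta_t$ is a positive
integer. The chain lies in the closed convex hull of the power tempered
Poisson-Kingman laws if and only if every $\delta_t\le0$. When the parameters
are part of the input, evaluating one partition probability is $\#$P-hard, and
the Exponential Time Hypothesis excludes a running time with exponent $o(d)$,
matching the elementary algorithm. If the $\alpha_t$ may be exponentially close
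to one, approximation within a factor $\exp(n^{1-\zeta})$ is NP-hard for each
fixed $\zeta\in(0,1)$.
\end{quote}

\section{Introduction}

Let $P$ and $Q$ be laws of exchangeable random partitions. Draw a partition from
$P$, and merge its blocks according to an independent partition drawn from $Q$.
We write $P\circ Q$ for the resulting law, $P$ \emph{coagulated} by $Q$. The
operation is associative and corresponds to composition of species sampling
random probability measures [Pitman~(2006, ch.~5)]. For $0<\alpha<1$,
$0\le\beta<1$ and $\theta>-\alpha\beta$, Pitman~(1999) proved that
\begin{equation}\label{pitman}
PD(\alpha,\theta)\circ PD(\beta,\theta/\alpha)=PD(\alpha\beta,\theta).
\end{equation}

Ho, James and Lau~(2006), hereafter HJL, ask how to complete the diagram
\begin{equation}\label{diagram}
PD(\alpha,\theta)\quad
\underset{Q-FRAG}{\overset{Q-COAG}{\rightleftarrows}}\quad R
\end{equation}
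for other $Q$. This means finding the exchangeable partition probability
function (EPPF) of $R$, and the conditional law $Q-FRAG$ of the fine partition
given the coarse one. They do so when $Q$ is a Poisson-Kingman law tempered by
the power $\theta/\alpha$, a class which contains $PD(0,\nu)$ for
$\nu>\theta/\alpha$. They also remark that direct summation over fine partitions
is difficult even when both factors have Gibbs form, and that the case
$\alpha=0$ resists their method.

We show that these restrictions belong to the problem and not to the method. It
is enough to look at the laws
\begin{equation}\label{chain}
R=PD(\alpha_1,\theta_1)\circ\cdots\circ PD(\alpha_d,\theta_d),
\qquad 0\le\alpha_t<1,\quad\theta_t>-\alpha_t,
\end{equation}
which we call \emph{chains}. Here the last $d-1$ factors make up $Q$. A chain is
the partition law of a hierarchical Pitman-Yor process with one group at each
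level. For $1\le t<d$ define the \emph{mismatch}
$$
\delta_t=\theta_t/\alpha_t-\theta_{t+1},
$$
with $\delta_t=+\infty$ when $\alpha_t=0$. Identity (\ref{pitman}) merges two
neighbouring factors when $\delta_t=0$. Set
$$
r_0=\#\{t:\delta_t\neq0\},\qquad r=\#\{t:\delta_t\notin\{0,1,2,\ldots\}\}.
$$

Our first result concerns the size of a formula. We attach to an EPPF a rank
$\varrho(n)$, which bounds from below the number of product-form terms needed to
express it exactly on samples of size up to $n$. Theorem~\ref{rank} shows that
$\varrho(n)\asymp n^r$ for every chain. So each mismatch outside
$\{0,1,2,\ldots\}$, however small, costs a full factor of $n$.

The second result concerns the type of formula. Theorem~\ref{hull} shows that a
chain is a limit of mixtures of power tempered Poisson-Kingman laws exactly when
all $\delta_t\le0$. In particular the threshold $\theta/\alpha$ in HJL cannot be
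lowered, even if arbitrary L\'evy densities, mixtures and limits are allowed.

The third result applies to arbitrary algorithms, with the parameters given as
input. The EPPF can be computed in polynomial time with exponent $O(r_0+1)$.
Theorem~\ref{cost} shows that the problem is $\#$P-hard, and that a linear
exponent is optimal under the Exponential Time Hypothesis (ETH). It also shows
that approximating the EPPF and sampling from $Q-FRAG$ are hard, using
$\alpha_t$ exponentially close to one.

Earlier work gives positive results. Dong, Goldschmidt and Martin~(2006) found a
duality which shifts $\theta$ by one. James~(2010, 2025) and Ho, James and
Lau~(2022) extend Pitman's duality by letting the coagulator depend on its
input. Teh, Jordan, Beal and Blei~(2006), Camerlenghi, Lijoi, Orbanz and
Pr\"unster~(2019) and Bassetti, Casarin and Rossini~(2020) describe hierarchical
models through latent tables. Catalano and Del Sole~(2025) remove the tables by
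randomizing a concentration parameter. The sequence memoizer of Wood et
al.~(2009) and Gasthaus and Teh~(2010) imposes $\delta_t=0$ so that long chains
collapse. We know of no earlier lower bound on the size or cost of formulas for
chains.

Several of our tools are standard elsewhere. Ranks of matrices obtained by
cutting an input in two go back to Nisan~(1991). Their rank and positivity are
used for graph parameters by Freedman, Lov\'asz and Schrijver~(2007). Sontag and
Roy~(2011) obtain hardness for topic models from extreme hyperparameters, and
polynomial interpolation is a usual device in counting complexity.

\section{Construction of Chains of Coagulations}

\subsection{Histories}

Write $(x)_j=x(x+1)\cdots(x+j-1)$. Under $PD(\alpha,\theta)$, a partition of $M$
objects into blocks of sizes $b_1,\ldots,b_K$ has probability
\begin{equation}\label{eppf}
\frac{\prod_{i=1}^{K-1}(\theta+i\alpha)}{(\theta+1)_{M-1}}
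\prod_{l=1}^K(1-\alpha)_{b_l-1}.
\end{equation}
A \emph{history} is a sequence $\Pi_0,\ldots,\Pi_d$ of partitions of
$\{1,\ldots,n\}$, where $\Pi_0$ consists of singletons and $\Pi_t$ is obtained
by partitioning the blocks of $\Pi_{t-1}$. Its probability is the product of the
$d$ corresponding expressions (\ref{eppf}). The EPPF $p(n_1,\ldots,n_k)$ of the
chain is the total probability of the histories ending in a given partition with
these block sizes. The kernel $Q-FRAG$ is the law of $\Pi_1$ given $\Pi_d$.

Let
$$
f_\alpha(z)=\sum_{m\ge1}(1-\alpha)_{m-1}\frac{z^m}{m!}
=\frac{1-(1-z)^\alpha}{\alpha},\qquad f_0(z)=-\log(1-z),
$$
and define polynomials $w_m$ in $u=(u_1,\ldots,u_{d-1})$ by
\begin{equation}\label{wm}
\sum_{m\ge1}w_m(u)\frac{z^m}{m!}
=f_{\alpha_d}\bigl(u_{d-1}f_{\alpha_{d-1}}(\cdots u_1f_{\alpha_1}(z)\cdots)\bigr).
\end{equation}
By the composition formula for exponential generating functions, $w_m$
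enumerates the histories on $m$ points which end in one block. Each history is
weighted by its factors $(1-\alpha_t)_{b-1}$, and $u_t$ marks the number of
blocks of $\Pi_t$. Thus $w_m$ has nonnegative coefficients, all its exponents
lie between $1$ and $m$, and $w_1=u_1\cdots u_{d-1}$.

Let $\Par(n,k)$ be the set of integer partitions of $n$ with $k$ parts, and put
$W_\lambda=\prod_iw_{\lambda_i}$. Collecting the remaining factors of
(\ref{eppf}) gives
\begin{equation}\label{pL}
p(\lambda)=c_{n,k}\,L(W_\lambda),\qquad\lambda\in\Par(n,k),
\end{equation}
where $c_{n,k}=\prod_{i=1}^{k-1}(\theta_d+i\alpha_d)/(\theta_1+1)_{n-1}>0$ and
$L$ is the linear functional
\begin{equation}\label{L}
L\Bigl(\prod_{t<d}u_t^{M_t}\Bigr)=\prod_{t<d}h_t(M_t),\qquad
h_t(M)=\prod_{i=1}^{M-1}\frac{\theta_t+i\alpha_t}{\theta_{t+1}+i}\quad(M\ge1).
\end{equation}

\subsection{Product forms and gluing matrices}

A \emph{product form} on $\Par(n,k)$ is a function
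$\lambda\mapsto v\prod_i\omega(\lambda_i)$. The numbers
$v,\omega(1),\omega(2),\ldots$ may be complex and may depend on $n$ and $k$.
Every Gibbs EPPF in the sense of Gnedin and Pitman~(2006) is a single product
form. Let $\tau(n)$ be the least integer such that $p$ is a sum of $\tau(n)$
product forms on each $\Par(n',k)$ with $n'\le n$.

Write $\lambda\cup\mu$ for the partition having the parts of both $\lambda$ and
$\mu$. The \emph{gluing matrices} of $p$ and its \emph{rank} are
$$
G_{m,j}=\bigl[p(\lambda\cup\mu)\bigr]_{\lambda,\mu\in\Par(m,j)},\qquad
\varrho(n)=\max_{1\le j\le m\le n/2}\operatorname{rank}G_{m,j}.
$$
A product form contributes a matrix of rank at most one, so
$\tau(n)\ge\varrho(n)$.

\section{Samples with Many Singletons}

By (\ref{pL}), a gluing matrix represents the bilinear form $L(gh)$ on the span
of the $W_\lambda$. This span is in general a proper subspace of the
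polynomials, and the form may be indefinite, so cancellation has to be excluded.
We do this by adding $N$ singletons to the sample, which localizes $L$ near one
point. Throughout this section $d\ge2$.

\subsection{Limits of moments}

For $N\ge1$ put $L_N(g)=L(w_1^Ng)/L(w_1^N)$. This functional factorizes over the
variables, and
\begin{equation}\label{LN}
L_N(u_t^M)=\prod_{i=0}^{M-1}\frac{\theta_t+(N+i)\alpha_t}{\theta_{t+1}+N+i},
\qquad M\ge0.
\end{equation}
Write $N_t=\theta_{t+1}+N$. Define a base point $\bar u$ and new variables $s_t$
by
$$
\begin{array}{lll}
\bar u_t=\alpha_t,&u_t=\bar u_t(1-s_t/N)&\text{if }\alpha_t>0,\\[2pt]
\bar u_t=\theta_t/N_t,&u_t=\bar u_t(1+s_t/\sqrt{N_t})&\text{if }\alpha_t=0.
\end{array}
$$

\begin{lem}\label{moments}
The limits $m_t(j)=\lim_{N\to\infty}L_N(s_t^j)$ exist. Let
$H_{t,J}=[m_t(a+b)]_{a,b=0}^J$. If $\delta_t\notin\{0,1,2,\ldots\}$, then
$H_{t,J}$ is nonsingular for every $J$. If $0<\delta_t\le\infty$, then
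$\det H_{t,1}<0$.
\end{lem}

\begin{proof}
Let $\alpha_t>0$. Then $L_N((u_t/\alpha_t)^M)=(N_t+\delta_t)_M/(N_t)_M$, and the
Chu-Vandermonde identity gives
$$
L_N(s_t^j)=N^j\frac{(-\delta_t)_j}{(N_t)_j}\longrightarrow(-\delta_t)_j.
$$
Both claims follow from
$\det[(x)_{a+b}]_{a,b=0}^J=\prod_{a=0}^Ja!\,(x)_a$. For $x>0$ the right side is
the product of the squared norms of the monic Laguerre polynomials. The identity
extends to all $x$ because both sides are polynomials.

Let $\alpha_t=0$ and $v=u_t/\bar u_t$. By (\ref{LN}),
$(N_t+M)L_N(v^{M+1})=N_tL_N(v^M)$. Hence $L_N(N_t(v-1)g(v)+v^2g'(v))=0$ for every
polynomial $g$. Taking $g=s_t^j$ gives $L_N(s_t)=0$ and, for $j\ge1$,
$$
(1+j/N_t)L_N(s_t^{j+1})=-jL_N(s_t^{j-1})-2jN_t^{-1/2}L_N(s_t^j).
$$
By induction $m_t(j)=\mathbb E[(\mathrm i\xi)^j]$ with $\xi$ standard normal. So
$H_{t,J}$ is the positive definite matrix $[\mathbb E\xi^{a+b}]$ multiplied on
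both sides by $\operatorname{diag}(\mathrm i^a)$. It is nonsingular, and
$\det H_{t,1}=-1$.
\end{proof}

\subsection{Recovering the variables}

The next lemma says that all the variables $s_t$ can be recovered from
partitions of one fixed size and length. Some care is needed because each
Dirichlet factor shrinks the effect of all later factors by $1/N$.

\begin{lem}\label{recover}
There is an integer $D\ge1$, depending only on the chain, with the following
property. For large $N$ the real span of $\{W_\lambda:\lambda\in\Par(2D,D)\}$
contains elements $g_{0,N},\ldots,g_{d-1,N}$ which, as polynomials in $s$,
converge coefficientwise to $1,s_1,\ldots,s_{d-1}$.
\end{lem}

\begin{proof}
All estimates are uniform over $s\in[-1,1]^{d-1}$. Put
$$
Y_m=w_mw_1^{m-2}/w_2^{m-1},\qquad m\ge2.
$$
Let $\Alg$ consist of the sequences of functions $\varphi_N(s)$ which are
bounded by a power of $N$ and have the following property. For each $K$ there is
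a finite set of monomials in the $Y_m$ such that $\varphi_N$ is within
$O(N^{-K})$ of a linear combination of them. The coefficients may depend on $N$,
but the set may not.

The class $\Alg$ is an algebra containing the polynomially bounded constants. A
sequence which, for every $K$, is within $O(N^{-K})$ of a member of $\Alg$ is
itself in $\Alg$. Moreover, suppose that a vector $\varphi_N$ of members of
$\Alg$ is within $O(N^{-1/2})$ of a fixed point, and that $F$ is smooth near
this point. Then $F(\varphi_N)\in\Alg$ by Taylor's theorem. We shall show that
every $s_t$ is in $\Alg$.

Write $f_{\alpha,x}(z)=f_\alpha(xz)/x$, and set
$$
x_t=u_1\cdots u_{t-1},\qquad\bar x_t=\bar u_1\cdots\bar u_{t-1},\qquad
\kappa=\frac{(w_2/w_1)(\bar u)}{(w_2/w_1)(u)},\qquad
X_t=\frac{\kappa x_t}{\bar x_t}.
$$
Then $\kappa$ and all $X_t$ are $1+O(N^{-1/2})$. Define power series with
bounded coefficients by
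$$
\Theta_i=f_{\alpha_d,\kappa x_d/\bar x_i}\circ\cdots\circ
f_{\alpha_i,\kappa x_i/\bar x_i},\qquad1\le i\le d.
$$
The series (\ref{wm}) equals
$w_1\cdot(f_{\alpha_d,x_d}\circ\cdots\circ f_{\alpha_1,x_1})(z)$. So the
coefficient of $z^m$ in $\Theta_1$ is $\kappa^{m-1}w_m/(m!\,w_1)$. For $m\ge2$
this is a multiple of $Y_m$, and hence lies in $\Alg$.

Suppose that the coefficients of $\Theta_i$ lie in $\Alg$. Let $j\ge i$ be the
first index with $\alpha_j=0$, or $j=d$ if there is none. We claim that
$X_i,\ldots,X_j$ lie in $\Alg$, and so do the coefficients of $\Theta_{j+1}$ if
$j<d$.

Put $a_l=\alpha_i\cdots\alpha_{l-1}$ and $\gamma=\alpha_i\cdots\alpha_j$, so that
$1=a_i>\cdots>a_j>\gamma\ge0$. We can write
$$
\Theta_i=\Bigl(z+\sum_{m\ge2}b_mz^m\Bigr)\circ\Psi_y,\qquad
\Psi_y=f_{\alpha_j,y_j}\circ\cdots\circ f_{\alpha_i,y_i},\qquad y_l=a_lX_l.
$$
If $j=d$ then all $b_m=0$. Otherwise $\bar u_j\asymp1/N$ and
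\begin{equation}\label{bm}
b_m=(a_j\bar u_j)^{m-1}[z^m]\Theta_{j+1}=O(N^{1-m}).
\end{equation}
Fix $K\ge2$ and consider the map
$$
T(y,b_2,\ldots,b_K)=\Psi_y+\sum_{m=2}^Kb_m\Psi_y^m,
$$
which does not depend on $N$. We compute its differential at $y=a$, $b=0$.

The identity $f_{\beta,\alpha x}\circ f_{\alpha,x}=f_{\alpha\beta,x}$ shows that
$\Psi_a=f_\gamma$, and that the factors with index below $l$ compose to
$f_{a_l}$. The derivative in $b_m$ is therefore $f_\gamma^m$. Multiplying
$y_l,\ldots,y_j$ by $c$ replaces the composition $O(w)$ of the factors with
these indices by $O(cw)/c$. Since $O\circ f_{a_l}=f_\gamma$, the derivative at
$c=1$ is
\begin{equation}\label{tangent}
\frac{f_{a_l}f_\gamma'}{f_{a_l}'}-f_\gamma
=\frac{(1-z)^{\gamma-a_l}-(1-z)^\gamma}{a_l}-f_\gamma(z).
\end{equation}
These scalings, for $i\le l\le j$, form a basis of the $y$ directions. As
$z\uparrow1$, the functions (\ref{tangent}) grow like distinct positive powers
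of $1/(1-z)$. The functions $f_\gamma^m$ are linearly independent and grow at
most like powers of a logarithm. Hence the differential of $T$ is injective.

By the inverse function theorem, $(y,b_2,\ldots,b_K)$ is, near $(a,0)$, a smooth
function $F$ of finitely many coefficients of $T(y,b_2,\ldots,b_K)$. By
(\ref{bm}), these coefficients differ from those of $\Theta_i$ by $O(N^{-K})$.
Applying $F$ to the coefficients of $\Theta_i$ thus gives members of $\Alg$
within $O(N^{-K})$ of $(y,b_2,\ldots,b_K)$. Since $K$ is arbitrary, all $y_l$
and $b_m$ lie in $\Alg$. With (\ref{bm}) this proves the claim.

By induction all $X_t$ lie in $\Alg$. So does $u_t/\bar u_t=X_{t+1}/X_t$, and
therefore so does $s_t$. In particular $s_t$ is a uniform limit of linear
combinations $P_{t,N}$ of finitely many fixed monomials in the $Y_m$.

The numerator and denominator of $Y_m$ have the same number of factors and the
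same sum of indices. Hence, for $D$ large enough, $w_2^D$ times each of these
monomials is some $W_\lambda$ with $\lambda\in\Par(2D,D)$. Take
$$
g_{0,N}=w_2^D/w_2(\bar u)^D,\qquad g_{t,N}=g_{0,N}P_{t,N}.
$$
These are polynomials in $s$ of bounded degree which converge uniformly on the
cube to $1$ and $s_t$. They therefore converge coefficientwise.
\end{proof}

\section{The Rank of a Chain}

\begin{thm}\label{rank}
For every chain (\ref{chain}) there are constants $c,C>0$, depending on the
chain, such that the following hold for all $n\ge2$.
\begin{enumerate}
\item[(i)] $cn^r\le\varrho(n)\le Cn^r$.
\item[(ii)] $cn^r\le\tau(n)\le n^{r_0}$. In particular $\tau(n)\asymp n^r$ if no
$\delta_t$ is a positive integer.
\end{enumerate}
Consequently $R$ is not the law of any chain with fewer than $r+1$ factors.
\end{thm}

\begin{proof}
We begin with the upper bounds. By (\ref{pL}) and (\ref{L}), $G_{m,j}$ factors
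through the tensor product over $t<d$ of the matrices
$[h_t(M+M')]_{M,M'=1}^m$. If $\delta_t\in\{0,1,2,\ldots\}$, then $h_t(M)$ is
$\alpha_t^M$ times a polynomial of degree $\delta_t$ in $M$, so this matrix has
rank at most $\delta_t+1$. The other $r$ matrices have rank at most $n$. Hence
$\varrho(n)\le Cn^r$.

If $\delta_t=0$, the functional $u_t^M\mapsto h_t(M)$ is a multiple of
evaluation at $\alpha_t$. For any $t$, its restriction to the span of
$u_t,\ldots,u_t^n$ is a linear combination of evaluations at $n$ distinct
nonzero points. Evaluating $W_\lambda$ at a point gives a product form, so
$\tau(n)\le n^{r_0}$.

For the lower bound we may assume $r\ge1$. Fix $J\ge1$. Consider the
$q=(J+1)^r$ polynomials
$$
g_{0,N}^{\,rJ-\sum_tj_t}\prod_tg_{t,N}^{\,j_t},\qquad0\le j_t\le J,
$$
where $t$ runs over the $r$ indices with $\delta_t\notin\{0,1,2,\ldots\}$. They
lie in the span of the $W_\lambda$ with $\lambda\in\Par(2DrJ,DrJ)$. By
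Lemmas~\ref{moments} and~\ref{recover}, their Gram matrix under $L_N$ converges
to the nonsingular matrix $\bigotimes_tH_{t,J}$. Hence
$$
B(N)=\bigl[L_N(W_\lambda W_\mu)\bigr]_{\lambda,\mu\in\Par(2DrJ,DrJ)}
$$
has rank at least $q$ for some $N$.

This $N$ may be very large compared with $J$, and we now reduce it to $O(J)$.
Put $E=4DrJ$, which bounds the degree of $W_\lambda W_\mu$ in each variable. By
(\ref{LN}), the entries of $B(N)\prod_{t<d}(\theta_{t+1}+N)_E$ are polynomials
in $N$ of degree at most $dE$. Choose a $q\times q$ submatrix whose determinant
is not identically zero. This determinant has degree at most $qdE$, and its
order of vanishing at any point is at least the corank of the submatrix there.
So at one of the $2dE$ points $N=2,4,\ldots,4dE$ the corank is at most $q/2$.

For this $N$, add $N/2$ parts equal to one to each $\lambda$ and each $\mu$. By
(\ref{pL}), $B(N)$ is then a positive multiple of a submatrix of a gluing matrix
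with total sample size $E+N\le5dE$. Thus
$$
\varrho(20\,dDrJ)\ge\tfrac12(J+1)^r\qquad(J\ge1).
$$
Since $\varrho$ is nondecreasing and $\tau\ge\varrho\ge1$, the lower bounds
follow. Finally, $\varrho$ depends only on the law $R$, and a chain with $d'$
factors has $\varrho(n)=O(n^{d'-1})$.
\end{proof}

\begin{rem}
A chain of $d$ Dirichlet laws has $r=r_0=d-1$. Whatever the concentration
parameters, it needs exactly the order of $n^{d-1}$ product forms, and it equals
no shorter chain.
\end{rem}

\section{Chains and $PK(\rho,\gamma_\eta)$ Models}

Let $\rho$ be a L\'evy density with Laplace exponent $\psi$, whose total mass
$T$ is positive and has a density. Let $\eta>-1$ and $\mathbb E T^{-\eta}<\infty$.
The power tempered law $PK(\rho,\gamma_\eta)$ is the law of the normalized jumps
after weighting by $T^{-\eta}$. Its EPPF is [HJL, Section 2.2]
\begin{equation}\label{PK}
\frac{1}{\Gamma(\eta+n)\,\mathbb E T^{-\eta}}\int_0^\infty
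v^{\eta+n-1}e^{-\psi(v)}\prod_{i=1}^k
\Bigl(\int_0^\infty x^{n_i}e^{-vx}\rho(dx)\Bigr)dv.
\end{equation}
Theorems 5.1 and 6.1 of HJL state that, for $0<\alpha<1$ and $\theta>-\alpha$,
\begin{equation}\label{HJL}
PD(\alpha,\theta)\circ PK(\rho,\gamma_{\theta/\alpha})
=PK(\tilde\rho,\gamma_\theta),
\end{equation}
where $\tilde\rho$ has Laplace exponent $\psi(v^\alpha)$.

Let $\Hull$ be the closed convex hull of all the laws $PK(\rho,\gamma_\eta)$
with $\eta>-1$, under pointwise convergence of EPPFs. Let $\Hull_\eta$ be the
corresponding hull for one value of $\eta$.

\begin{thm}\label{hull}
For a chain (\ref{chain}) the following are equivalent.
\begin{enumerate}
\item[(i)] $R\in\Hull$.
\item[(ii)] Every gluing matrix of $R$ is positive semidefinite.
\item[(iii)] For every $t<d$, $\alpha_t>0$ and $\theta_{t+1}\ge\theta_t/\alpha_t$.
\end{enumerate}
\end{thm}

\begin{proof}
The gluing matrices of (\ref{PK}) are Gram matrices. Positive semidefiniteness
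is preserved by mixtures and limits, so (i) implies (ii).

If (iii) fails, then $0<\delta_t\le\infty$ for some $t$. By
Lemmas~\ref{moments} and~\ref{recover}, the Gram matrix of $g_{0,N}$ and
$g_{t,N}$ under $L_N$ has negative determinant for large even $N$. So some real
linear combination $g$ of them satisfies $L((w_1^{N/2}g)^2)<0$. By (\ref{pL}),
$G_{2D+N/2,\,D+N/2}$ is not positive semidefinite. Thus (ii) implies (iii).

For the last implication, note that
$\Hull_\eta\subseteq\Hull_{\eta'}$ when $\eta>\eta'>-1$. Indeed
$$
T^{-\eta}=\frac{T^{-\eta'}}{\Gamma(\eta-\eta')}
\int_0^\infty v^{\eta-\eta'-1}e^{-vT}dv,
$$
and weighting by $e^{-vT}$ replaces $\rho(dx)$ by $e^{-vx}\rho(dx)$. Also
$PD(\alpha,\theta)\in\Hull_\theta$. For $\alpha>0$ it is a tempered stable
model. For $\alpha=0$ it is the limit as $\nu\downarrow\theta$ of $PD(0,\nu)$,
which belongs to $\Hull_\theta$ because a normalized gamma process is
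independent of its total mass. Finally, coagulation is linear and continuous in
$Q$, so (\ref{HJL}) gives
$PD(\alpha,\theta)\circ\Hull_{\theta/\alpha}\subseteq\Hull_\theta$. Under (iii),
downward induction now shows that the chain formed by the factors $t,\ldots,d$
lies in $\Hull_{\theta_t}$.
\end{proof}

\begin{rem}
Proposition 5.1 of HJL identifies $PD(\alpha,\theta)\circ PD(0,\nu)$ as a power
tempered Linnik model when $\nu>\theta/\alpha$, and (\ref{pitman}) covers
$\nu=\theta/\alpha$. For $0<\nu<\theta/\alpha$ the law is outside $\Hull$. So is
$PD(0,\theta)\circ PD(\beta,\nu)$ for all parameter values, which includes both
examples in Section 7 of HJL.
\end{rem}

\section{The Cost of Completing the Diagram}

We now allow arbitrary algorithms. The input consists of rational parameters
$(\alpha_t,\theta_t)_{t\le d}$ in binary and block sizes in unary. Its length is
denoted by $I$.

\subsection{A chain which counts packings}

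A \emph{packing instance} consists of positive integers $x_1,\ldots,x_q$ and
$B_1,\ldots,B_m$, with $m\ge2$ and $\sum_ix_i=\sum_tB_t=S$. A \emph{packing}
assigns the $q$ items to the $m$ bins so that bin $t$ receives total size $B_t$.
Let $Z$ be the number of packings.

In the construction below each item becomes a block, and each bin becomes a
stage of the chain. Between consecutive bins we put an auxiliary stage, which
favours one particular value of the total size merged before it.

\begin{prop}\label{pack}
Given a packing instance and an integer $\Lambda\ge1$, one can compute in time
polynomial in $S$ and $\Lambda$ a chain with $d=2m-1$, block sizes
$n_1,\ldots,n_k$ with sum $n\le2^{19}S^{13}(\Lambda+4S^2+1)$, and a rational
$W>0$, such that
$$
\bigl|p(n_1,\ldots,n_k)/W-Z\bigr|\le e^{-\Lambda}.
$$
Moreover, $Z$ of the histories ending in a given partition with these sizes
explicitly encode the packings. Their total probability divided by $W$ is also
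within $e^{-\Lambda}$ of $Z$.
\end{prop}

\begin{proof}
Note that $m,q\le S$. Put
$$
U=2^{17}S^{11}(\Lambda+4S^2+1),\qquad Y=2^7S^5U.
$$

\emph{The blocks.} Call $a$ the \emph{drop} of a block of size $a+1$. Take one
\emph{item block} of drop $2mUx_i$ for each $i$, and one \emph{spacer block} of
drop $\ell_t=2(m-t)U$ for each $1\le t<m$. Then $k=q+m-1$, the total drop is
$A=n-k$, and $n\le4S^2U\le Y/4$.

\emph{The stages.} The $2m-1$ factors of the chain are, in order, main stage
$1$, spacer stage $1$, main stage $2$, \ldots, spacer stage $m-1$, main stage
$m$. A stage with \emph{height} $y$ and \emph{rate} $C$ has parameters
$$
\theta=y-n,\qquad\alpha=1-\varepsilon C,
$$
where $\varepsilon$ is chosen last. Spacer stage $t$ has height and rate
$$
z_t=(t+1)Y,\qquad C_t=\prod_{i=1}^t(1+1/i)^{\ell_i+U}.
$$
All main stages have rate $C_0=1$. Their heights are $y_1=Y$ and
$y_{t+1}=y_t+\Delta_t$, where
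\begin{equation}\label{Delta}
\Delta_t=\frac{\ell_t(z_t-y_t)}{z_t-e_t^*-\frac12},\qquad
e_t^*=2mU\sum_{i\le t}B_i+\sum_{i<t}\ell_i.
\end{equation}
By induction $\frac38\ell_t\le\Delta_t\le\ell_t$ and $Y\le y_t\le Y+n$. In
particular $\Delta_t\ge3U/4$, and every $\theta$ is positive.

\emph{The leading term in $\varepsilon$.} By (\ref{eppf}), the probability of a
history is a polynomial in $\varepsilon$, and each merger of two or more blocks
contributes a factor $\varepsilon$. Each of the $k$ final blocks needs at least
one merger. So the terms of lowest order $\varepsilon^k$ come from histories in
which every final block is formed from singletons in a single merger. These
histories correspond to the assignments $\sigma$ of blocks to stages.

Given $\sigma$, divide the positions $1,\ldots,A$ into consecutive intervals,
one for each stage in order. The length of an interval is the total drop
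assigned to its stage. Let $y(v)$ be the height of the stage containing position
$v$. At $\varepsilon=0$ the fraction in (\ref{eppf}) is
$\prod_{i=K}^{M-1}(\theta+i)^{-1}$. Substituting $i=n-v$, we find that the
history has leading term $\varepsilon^kF(\sigma)\prod_j(n_j-2)!$, where
\begin{equation}\label{F}
F(\sigma)=\prod_{j=1}^k(\text{rate of stage }\sigma(j))
\prod_{v=1}^A\frac1{y(v)-v}.
\end{equation}

Call $\sigma$ \emph{proper} if it sends each spacer block to the spacer stage
with the same index, and each item block to a main stage. For proper $\sigma$,
let $e_t$ be the total drop assigned to the stages before spacer stage $t$. Then
$F(\sigma)$ depends only on $(e_t)$, and $\sigma$ encodes a packing if and only
if $e_t=e_t^*$ for all $t$. Let $F^*$ be the value of (\ref{F}) at $(e_t^*)$,
which is defined whether or not a packing exists. We claim that every $\sigma$
which does not encode a packing satisfies
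\begin{equation}\label{gap}
F(\sigma)\le F^*\exp\bigl(-U/(2^{17}S^{11})\bigr).
\end{equation}

\emph{Improper assignments.} Give type $0$ to the main stages and type $t$ to
spacer stage $t$. At a position of type $t$, replacing $y(v)-v$ by $(t+1)Y$
changes the logarithm by at most $2n/Y$. Hence, within a factor
$e^{\pm2n^2/Y}$, the number $Y^AF(\sigma)$ is a product over blocks. In this
product a block of drop $a$ at a stage of type $t$ contributes
$\omega_t(a)=C_t(t+1)^{-a}$. The same estimate holds for $F^*$. Now
$$
\omega_t(a)/\omega_{t-1}(a)=(1+1/t)^{\ell_t+U-a}.
$$
For an item block the exponent is at most $-U$ for all $t$. For spacer block $j$
it is at least $U$ when $t\le j$, and at most $-U$ when $t>j$. Since
$1+1/t\ge e^{1/S}$, each block at a stage of the wrong type costs a factor of at
least $e^{U/S}$. So for improper $\sigma$,
$$
F(\sigma)/F^*\le\exp(-U/S+4n^2/Y)\le\exp(-U/(2S)),
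$$
which implies (\ref{gap}).

\emph{Proper assignments.} Write $\pi_y(e)=\prod_{v=1}^e(y-v)$. For proper
$\sigma$, formula (\ref{F}) is a constant times $\prod_{t<m}\phi_t(e_t)$, where
$$
\phi_t(e)=\frac{\pi_{z_t}(e)\,\pi_{y_{t+1}}(e+\ell_t)}
{\pi_{y_t}(e)\,\pi_{z_t}(e+\ell_t)},\qquad0\le e\le A-\ell_t.
$$
The choice (\ref{Delta}) gives
\begin{equation}\label{ratio}
\frac{\phi_t(v)}{\phi_t(v-1)}
=\frac{(z_t-v)(y_{t+1}-\ell_t-v)}{(y_t-v)(z_t-\ell_t-v)}
=1+\frac{\Delta_t\,(e_t^*+\frac12-v)}{(y_t-v)(z_t-\ell_t-v)}.
\end{equation}
The denominator lies in $(0,2SY^2]$. Thus $\phi_t$ increases up to $e_t^*$ and
decreases afterwards.

Suppose $e_t\ne e_t^*$. Their difference is a multiple of $2mU$. So at least $U$
of the steps between them have $|e_t^*+\frac12-v|\ge U$. At each such step, the
ratio (\ref{ratio}) differs from one by at least
$$
\frac{(3U/4)\,U}{2SY^2}=\frac3{2^{17}S^{11}},
$$
and its logarithm has absolute value at least $1/(2^{17}S^{11})$. This proves
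(\ref{gap}).

There are at most $(2S)^{2S}\le e^{4S^2}$ assignments. By (\ref{gap}) and the
choice of $U$,
\begin{equation}\label{sum}
0\le\sum_\sigma F(\sigma)/F^*-Z\le e^{-\Lambda-1}.
\end{equation}

\emph{The choice of $\varepsilon$.} There are at most $n^{nd}$ histories. At
each stage, (\ref{eppf}) has denominator at least one, and its numerator has
fewer than $n$ factors, each affine in $\varepsilon$. So the absolute values of
all coefficients of all histories sum to at most
$$
\Omega=\bigl(n(mY+nC_{m-1})\bigr)^{nd}.
$$
Take
$$
\varepsilon=\min\Bigl\{\frac1{2C_{m-1}},\frac{F^*}{2\cdot3^\Lambda\Omega}\Bigr\},
\qquad W=\varepsilon^kF^*\prod_j(n_j-2)!.
$$
Then every $\alpha$ lies in $(0,1)$. For any set of histories, the terms of
order above $\varepsilon^k$ contribute at most
$\Omega\varepsilon^{k+1}\le We^{-\Lambda}/2$ in absolute value. Together with
(\ref{sum}) this proves both estimates.

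The recursion for $y_t$ is affine with coefficients of polynomial bit length.
All other quantities are given by products of polynomially many rationals of
polynomial bit length. So the construction takes polynomial time, with an
exponent independent of $m$.
\end{proof}

\subsection{EPPF calculations and $Q-FRAG$}

We use three known results. First, deciding whether $Z>0$ is NP-hard when the
numbers are written in unary, since this includes 3-Partition [Garey and
Johnson~(1979)]. Second, counting the perfect matchings of a bipartite graph is
$\#$P-hard [Valiant~(1979)]. Third, assume ETH, which says that 3-SAT has no
algorithm subexponential in the number of variables. Then deciding whether $q$
integers fit into $m$ bins of capacity $T$ cannot be done in time
$2^{o(q)}T^{o(m)}$, where $m$ is treated as a fixed constant. This is Theorem
1.1 of Bringmann, D\"urr and W\c{e}grzycki~(2026), which sharpens a bound of
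Jansen, Kratsch, Marx and Schlotter~(2013).

\begin{thm}\label{cost}
Fix $\zeta\in(0,1)$. For chains given as part of the input, the following hold.
\begin{enumerate}
\item[(i)] The EPPF can be evaluated exactly in time $I^{O(r_0+1)}$.
\item[(ii)] Exact evaluation is $\#$P-hard. Approximation within a factor
$\exp(n^{1-\zeta})$ is NP-hard.
\item[(iii)] Under ETH, neither task in (ii) can be done in time $I^{o(d)}$.
\item[(iv)] Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial time algorithm
samples from $Q-FRAG$ within total variation distance $1/(4d^2)$.
\item[(v)] The lower bounds for exact evaluation in (ii) and (iii) remain true
when all $(\alpha_t,\theta_t)$ must lie in a fixed nonempty open subset of
$\{0<\alpha<1,\ \theta>-\alpha\}$.
\end{enumerate}
Hardness is meant under polynomial time Turing reductions.
\end{thm}

\begin{proof}
(i) Use (\ref{pitman}) to reduce to $r_0+1$ factors. Then evaluate
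(\ref{wm})--(\ref{L}) by arithmetic on polynomials in $r_0$ variables, each of
degree at most $n$.

(ii) Apply Proposition~\ref{pack} with $\Lambda$ a sufficiently large fixed
power of $S$, so that $\Lambda\ge2n^{1-\zeta}+2$. If $Z\ge1$ then $p\ge W/2$,
and if $Z=0$ then $p\le We^{-\Lambda}$. The approximation separates these cases.

Exact evaluation gives $Z$ by rounding, so it remains to check that computing
$Z$ is $\#$P-hard. Take a bipartite graph without isolated vertices, with both
sides labelled $1,\ldots,\nu$ and $\nu\ge2$. Let $K=\nu+2$ and $X=10K^3$. Each
edge $(i,j)$ gives a bin with target $7X+Ki+K^2j$. Each left vertex $i$ gives
$\deg(i)$ items of size $3X+Ki$, one of which is increased by one. Each right
vertex $j$ gives $\deg(j)$ items of size $4X+K^2j$, one of which is decreased by
one.

In a packing, the multiples of $X$ force each bin to hold one left item and one
right item. Reduction modulo $K$ shows that both or neither were modified. It
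then follows that the two items belong to the endpoints of the edge. So the bins
holding modified items form a perfect matching. Hence $Z$ is the number of
perfect matchings times $\prod_v(\deg(v)-1)!$, the product being over all
vertices.

(iii) Consider a bin packing instance whose items have total size at most $mT$,
since otherwise the answer is no. Add items of size one until $S=mT$, and set
all $B_t=T$. The reduction in (ii) has $d=2m-1$ and $I=(mT)^{O(1)}$, with an
exponent depending only on $\zeta$. Time $I^{o(d)}$ would therefore give time
$T^{o(m)}$, up to a factor depending only on $m$.

(iv) Given $\Pi_1$ and $\Pi_d$, the rest of the history is a history of the last
$d-1$ factors on the blocks of $\Pi_1$, conditioned on its end. So successive
calls to the sampler, for chains with $d,d-1,\ldots,2$ factors, produce a whole
conditioned history. The total variation error is at most
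$\sum_{j\ge2}1/(4j^2)<1/4$. Take $\Lambda=3$ in Proposition~\ref{pack}. If
$Z\ge1$, the conditioned history encodes a packing with probability at least
$(1-e^{-3})/(1+e^{-3})>0.9$. The sampler then finds a packing with probability
above $1/2$, and a packing can be verified. Hence $\mathrm{NP}=\mathrm{RP}$.

(v) Fix a rational point of the open set, and take the chain with $d$ factors
all at that point. Join its parameter vector to that of an arbitrary given chain
by a segment, parametrized by $x\in[0,1]$. By (\ref{eppf}), along this segment
$$
p(n_1,\ldots,n_k)\prod_{t=1}^d(\theta_t+1)_{n-1}
$$
is a polynomial in $x$ of degree less than $dn$. Evaluate it at $dn$ distinct
rational values of $x$, of polynomial bit length, small enough that all
parameters lie in the open set. Interpolation gives the value at $x=1$. This
reduction keeps $d$ and increases $I$ by a fixed polynomial.
\end{proof}

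\section{Some comments about the scope of the bounds}

For two factors, $PD(\alpha,\theta)\circ PD(\beta,\nu)$ with
$\delta=\theta/\alpha-\nu$, Theorems~\ref{rank} and~\ref{hull} give the
following picture.
\begin{center}
\begin{tabular}{lcc}
mismatch&order of $\varrho(n)$&in $\Hull$\\\hline
$\delta<0$&$n$&yes\\
$\delta=0$&$1$&yes\\
$\delta=1,2,\ldots$&$1$&no\\
other $\delta>0$, including $\alpha=0$&$n$&no
\end{tabular}
\end{center}
The Linnik models of HJL are in the first row. Thus Theorem~\ref{rank} does not
forbid integral formulas. It bounds the number of terms in any exact finite sum
of product forms, such as an exact quadrature rule for their integral.

\begin{rem}
Theorems~\ref{rank} and~\ref{hull} are unconditional and hold for each
individual chain, while Theorem~\ref{cost} is a worst-case statement. Its
approximation and sampling bounds use $\alpha_t$ exponentially close to one. We
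do not claim them for $\alpha_t$ bounded away from one. Nor do we claim
computational hardness for chains made only of Dirichlet laws.
\end{rem}

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

\textsc{Bassetti, F., Casarin, R. and Rossini, L.} (2020). Hierarchical species
sampling models. \emph{Bayesian Anal.} \textbf{15}. arXiv:1803.05793.

\textsc{Bringmann, K., D\"urr, A. and W\c{e}grzycki, K.} (2026). Tight
(S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and
multi-machine scheduling. arXiv:2603.12999.

\textsc{Camerlenghi, F., Lijoi, A., Orbanz, P. and Pr\"unster, I.} (2019).
Distribution theory for hierarchical processes. \emph{Ann. Statist.} \textbf{47}
67--92.

\textsc{Catalano, M. and Del Sole, C.} (2025). Hierarchical random measures
without tables. arXiv:2505.02653.

\textsc{Dong, R., Goldschmidt, C. and Martin, J. B.} (2006).
Coagulation-fragmentation duality, Poisson-Dirichlet distributions and random
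recursive trees. \emph{Ann. Appl. Probab.} \textbf{16} 1733--1750.

\textsc{Freedman, M., Lov\'asz, L. and Schrijver, A.} (2007). Reflection
positivity, rank connectivity, and homomorphism of graphs. \emph{J. Amer. Math.
Soc.} \textbf{20} 37--51.

\textsc{Garey, M. R. and Johnson, D. S.} (1979). \emph{Computers and
Intractability}. Freeman, San Francisco.

\textsc{Gasthaus, J. and Teh, Y. W.} (2010). Improvements to the sequence
memoizer. \emph{Adv. Neural Inf. Process. Syst.} \textbf{23}.

\textsc{Gnedin, A. and Pitman, J.} (2006). Exchangeable Gibbs partitions and
Stirling triangles. \emph{J. Math. Sci.} \textbf{138} 5674--5685.

\textsc{Ho, M.-W., James, L. F. and Lau, J. W.} (2006). Coagulation
fragmentation laws induced by general coagulations of two-parameter
Poisson-Dirichlet processes. arXiv:math/0601608.

\textsc{Ho, M.-W., James, L. F. and Lau, J. W.} (2022). Inverse clustering of
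Gibbs partitions via independent fragmentation and dual dependent coagulation
operators. arXiv:2211.11223.

\textsc{James, L. F.} (2010). Coag-Frag duality for a class of stable
Poisson-Kingman mixtures. arXiv:1008.2420.

\textsc{James, L. F.} (2025). Coagulation-fragmentation duality of infinitely
exchangeable partitions from coupled mixed Poisson species sampling models.
arXiv:2508.18668.

\textsc{Jansen, K., Kratsch, S., Marx, D. and Schlotter, I.} (2013). Bin packing
with fixed number of bins revisited. \emph{J. Comput. System Sci.} \textbf{79}
39--49.

\textsc{Nisan, N.} (1991). Lower bounds for non-commutative computation.
\emph{Proc. 23rd ACM Symposium on Theory of Computing} 410--418.

\textsc{Pitman, J.} (1999). Coalescents with multiple collisions. \emph{Ann.
Probab.} \textbf{27} 1870--1902.

\textsc{Pitman, J.} (2006). \emph{Combinatorial Stochastic Processes}. Lecture
Notes in Math. \textbf{1875}. Springer, Berlin.

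\textsc{Sontag, D. and Roy, D. M.} (2011). Complexity of inference in latent
Dirichlet allocation. \emph{Adv. Neural Inf. Process. Syst.} \textbf{24}.

\textsc{Teh, Y. W., Jordan, M. I., Beal, M. J. and Blei, D. M.} (2006).
Hierarchical Dirichlet processes. \emph{J. Amer. Statist. Assoc.} \textbf{101}
1566--1581.

\textsc{Valiant, L. G.} (1979). The complexity of computing the permanent.
\emph{Theoret. Comput. Sci.} \textbf{8} 189--201.

\textsc{Wood, F., Archambeau, C., Gasthaus, J., James, L. and Teh, Y. W.}
(2009). A stochastic memoizer for sequence data. \emph{Proc. 26th International
Conference on Machine Learning}.

\endgroup
\end{document}
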